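# Ramp Headroom versus Lookahead in Online Convex Optimization: A Characterization of Ellipsoids

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how much faster than the offline optimum an online algorithm must be allowed to ramp in order to compete on all convex costs. Suppose the algorithm has lookahead $W$ and the action set can be crossed in $\tau$ rounds. For coordinatewise ramp limits, the best competitive ratio jumps from $\infty$ to $1$ at a relative headroom of exactly $(\tau-1)/W$. For other ramp constraints, the answer depends on their shape. In dimension at least three, the headroom needed for a finite ratio is $\Theta(\tau^2/W^2)$ if the set of allowed moves is an ellipsoid centered at the origin, and $\Theta(\tau/W)$ for every other convex body. For such ellipsoids, the optimal ratio at headroom $\varepsilon$ between these two scales is $1+\Theta(\tau^2/(\varepsilon W^2))$. Finally, for every norm, the headroom needed merely to satisfy time-varying convex constraints is the modulus of smoothness of the norm at $\tau/W$, up to absolute constants.**

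## I. Introduction

In online convex optimization with ramp constraints, introduced by Badiei, Li and Wierman [1], a learner sees the next $W$ cost functions and then picks an action close to its previous one. The motivating application is economic dispatch, where each generator can change its output only at a limited rate. The guarantees in [1] for Averaging Fixed Horizon Control (AFHC) are expressed through the multipliers of the ramp constraints. They deteriorate as the costs become steep, for instance when a large penalty enforces the balance of supply and demand.

An operator has a second resource besides forecasts: it can install more ramping capacity than a clairvoyant operator would use. We call the relative excess *headroom*. How much headroom makes up for not seeing past $W$ rounds, however steep the costs are?

The paper [1] treats both coordinatewise limits and general ramp constraints, and its bounds for the two have the same form. This raises a second question: does the shape of the ramp constraint matter? We show that it changes the order of the answer.

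**Contributions of this paper:** We determine the headroom needed for three goals: staying feasible, having a finite competitive ratio, and matching the offline cost. The table specializes our results to $\ell_p$ ramp constraints in dimension $N\ge3$, for $W\ge\tau$ and $\tau$ above a constant. Implied constants may depend on $p$.

| Ramp set | Feasibility | Finite ratio | Ratio $1$ |
|---|---|---|---|
| $\ell_p$ ball, $1\le p<2$ | $\Theta((\tau/W)^p)$ | $\Theta(\tau/W)$ | $\Theta(\tau/W)$ |
| $\ell_2$ ball | $\Theta(\tau^2/W^2)$ | $\Theta(\tau^2/W^2)$ | $\Theta(\tau/W)$ |
| $\ell_p$ ball, $2<p<\infty$ | $\Theta(\tau^2/W^2)$ | $\Theta(\tau/W)$ | $\Theta(\tau/W)$ |
| $\ell_\infty$ ball | $\Theta(\tau/W)$ | $(\tau-1)/W$ | $(\tau-1)/W$ |

Our main result is that the exception in the "Finite ratio" column is unique. Among all convex ramp sets, only centered ellipsoids admit a finite ratio with headroom $o(1/W)$ (Theorems 2 and 3). Feasibility is governed by a different property, the smoothness of the ramp set (Theorem 4). Matching the offline cost is insensitive to shape, up to a factor of about two (Theorem 1). The lower bounds hold for all online algorithms, including randomized ones and ones with unlimited memory.

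**Related literature:** Giving the online algorithm extra speed is an idea from scheduling [2]. Its closest use to ours is the mobile server problem of Feldkord and Meyer auf der Heide [3]. There a Euclidean server with headroom $\varepsilon$ and no lookahead pays for movement and for distances to requests, and the ratio is shown to lie between $\Omega(1/\varepsilon)$ and $O(\varepsilon^{-3/2})$. That analysis is specific to distance costs.

For ramp constraints with predictions, Shi, Lin and Fahmy [4] design competitive policies for inputs from a known uncertainty set. Christianson et al. [5] establish limits on the feasibility of online dispatch and restore feasibility by planning capacity jointly with the dispatch rule. Lin et al. [6] bound the regret of constrained predictive control when the effect of a perturbation decays along the horizon. More recently, Zhang et al. [7] give a forecast-free rule that minimizes load shedding in a model without transmission constraints, and Patel [8] studies a budget on total movement. We assume no uncertainty set, decay property or special form of the costs. We know of no earlier determination of the thresholds above or of their dependence on the ramp set.

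Several ingredients are borrowed. Averaging shifted plans is the idea of AFHC [9]. Interpolation between two trajectories is used in [10] to combine an algorithm with advice. Our Euclidean handover resembles the pursuit in lion-and-man games [11]. Theorem 3 rests on the Blaschke–Kakutani characterization of ellipsoids, in a form due to James [12].

## II. Problem Formulation

Let $N\ge2$. A *ramp set* is a compact convex set $U\subset\mathbb R^N$ with $0$ in its interior. Its gauge $\|v\|=\min\{s\ge0:v\in sU\}$ is a norm when $U=-U$. The basic model of [1] is the box $U=\prod_i[-\underline X^i,\bar X^i]$.

Actions lie in a compact convex set $\mathscr X$ containing the initial action $x_0$. The *crossing time* of $\mathscr X$ is $\max_{x,y\in\mathscr X}\|x-y\|$. We assume it is at most $\tau$, where $\tau\ge2$.

Write $\Delta x_t=x_t-x_{t-1}$. An *$s$-trajectory* is a sequence in $\mathscr X$ with $x_t=x_0$ for $t\le0$ and $\|\Delta x_t\|\le s$ for all $t$.

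The costs $c_1,\dots,c_T:\mathbb R^N\to[0,\infty)$ are convex and differentiable, and $c_t\equiv0$ for other $t$. The benchmark $C_{\rm offline}$ is the minimum of $\sum_tc_t(x_t)$ over $1$-trajectories, attained by $x^\star$. An online algorithm with *headroom* $\varepsilon$ produces a $(1+\varepsilon)$-trajectory, choosing $x_t$ from the costs up to $c_{t+W-1}$. Its total cost is $C_{\rm online}$. By convexity, a randomized algorithm can be replaced by its mean, so we consider only deterministic ones.

### A. Performance measures

**Definition 1.** *An algorithm is $\alpha$-competitive if $C_{\rm online}\le\alpha C_{\rm offline}$ for every cost sequence. It preserves feasibility if $C_{\rm online}=0$ whenever $C_{\rm offline}=0$.*

The second notion models hard constraints $x_t\in K_t$ for closed convex sets $K_t$: take $c_t$ to be the squared Euclidean distance to $K_t$.

**Definition 2.** *Fix $U$, $\tau$ and $W$. A guarantee is achievable with headroom $\varepsilon$ if, for every $\mathscr X$ of crossing time at most $\tau$ and every $x_0\in\mathscr X$, some algorithm with headroom $\varepsilon$ provides it. Let $\alpha^\star(\varepsilon)$ be the infimum of the achievable competitive ratios. Let $\varepsilon_{\rm feas}$, $\varepsilon_{\rm comp}$ and $\varepsilon_{\rm opt}$ be the infima of the headrooms that achieve, respectively, preservation of feasibility, a finite ratio, and ratio $1$.*

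We have $\varepsilon_{\rm feas}\le\varepsilon_{\rm comp}\le\varepsilon_{\rm opt}$. All these quantities are invariant under invertible linear maps of $U$.

## III. Two Online Algorithms

Both algorithms combine *plans*. Given finitely supported weights $w_t\ge0$, a plan is a $1$-trajectory minimizing $\sum_tw_tc_t(y_t)$. Unlike the plans in AFHC, it need not continue from the end of an earlier plan. Its weighted cost is therefore at most that of $x^\star$, with no error term. The headroom is spent on moving between plans.

### A. Averaging plans

For each integer $k$, let $y^k$ be the plan with weight $1$ on rounds $k,\dots,k+W-1$ and weight $0$ elsewhere. Play
$$x_t=\frac1W\sum_{k=t-W+1}^{t}y^k_t.\tag{1}$$

**Theorem 1.** *For every ramp set, algorithm* (1) *is $1$-competitive with headroom $(\tau-1)/W$, and*
$$\frac{\tau-1}{2(W+1)}\le\varepsilon_{\rm opt}\le\frac{\tau-1}{W}.$$
*If $U$ is a box, then $\alpha^\star(\varepsilon)=\infty$ for every $\varepsilon<(\tau-1)/W$.*

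For boxes, this determines $\alpha^\star(\varepsilon)$ for every $\varepsilon$.

### B. Handing over between plans

Now let $U$ be a centered ellipsoid, which we may take to be the Euclidean unit ball. Algorithm (1) shifts weight between plans at a fixed rate. The next algorithm follows a schedule when it can and falls behind when shifting is expensive.

Let $W\ge4$, $L=\lfloor W/4\rfloor$ and $n=\lfloor 9\tau^2/(\varepsilon L)\rfloor$. Define
$$\phi(j)=\sin^2\frac{\pi j}{2L}\quad(0\le j\le L),$$
with $\phi(j)=0$ for $j<0$ and $\phi(j)=1$ for $j>L$.

Block $k$ consists of the rounds $t=2L(k-1)+j$ for $j=1,\dots,2L$. For $k\ge0$, let $y^k$ be the plan whose weight $w^k_t$ is $\phi(j)$ in the $j$th round of block $k$, is $1-\phi(j-n)$ in the $j$th round of block $k+1$, and is zero elsewhere. In block $k\ge1$, play
$$x_t=(1-\lambda_j)\,y^{k-1}_t+\lambda_j\,y^k_t.\tag{2}$$
Here $\lambda_0=0$, and $\lambda_j$ is the largest number in $[\lambda_{j-1},\phi(j)]$ for which $\|\Delta x_t\|\le1+\varepsilon$.

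**Theorem 2.** *Let $U$ be a centered ellipsoid. If $W\ge4$ and $\varepsilon\ge9\tau^2/L^2$, then algorithm* (2) *is well defined and has competitive ratio at most*
$$1+\frac{15\,\tau^2}{\varepsilon L^2}.$$
*Conversely, if $\tau^2/W^2\le\varepsilon\le\tau/(200W)$, then*
$$\alpha^\star(\varepsilon)\ge1+\frac{\tau^2}{6144\,\varepsilon W^2}.$$

Thus $\alpha^\star(\varepsilon)-1=\Theta(\tau^2/(\varepsilon W^2))$ for $\varepsilon$ between constant multiples of $\tau^2/W^2$ and $\tau/W$. The constants do not depend on the dimension or on the costs.

The reason is that two Euclidean plans cannot obstruct a handover for long. If their velocities differ, their mixtures move more slowly and leave speed to spare. If their velocities agree, the plans differ by a fixed vector. They then obstruct the handover only by moving in the direction of that vector, which cannot continue in a bounded set.

## IV. A General Lower Bound

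One might expect Theorem 2 to extend to all smooth, strongly convex ramp sets. In dimension at least three it extends to no other ramp set.

**Theorem 3.** *Let $N\ge3$, and suppose $U$ is not an ellipsoid centered at the origin. There are $b>0$ and $\tau_0$, depending only on $U$, such that $\varepsilon_{\rm comp}\ge b\,\tau/W$ for all $\tau\ge\tau_0$ and all $W\ge1$.*

The obstruction is a *ratchet*: a bounded walk at full speed in which every step becomes longer, to first order, when a positive multiple of one fixed vector $d$ is added. An algorithm that must follow a translate of this walk can drift along $d$ only at rate $O(\varepsilon)$.

For example, in $\ell_p^3$ the three permutations of $(2,-1,-1)$ sum to zero. At each of them, the derivative of the norm in direction $(1,1,1)$ is a positive multiple of $2^{p-1}-2$. So for $p\neq2$, normalizing these steps gives a ratchet with $d=(1,1,1)$ or its negative. The proof of Theorem 3 finds a ratchet for every ramp set other than a centered ellipsoid.

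## V. Preserving Feasibility

For $U=-U$, the *modulus of smoothness* of the norm is
$$\rho(h)=\max_{\|u\|=\|y\|=1}\frac{\|u+hy\|+\|u-hy\|}{2}-1.$$
It is nondecreasing. We use the following standard fact [14, Section 1.e]: there is an absolute constant $\kappa\ge1$ such that, for every norm,
$$\rho(s)/s^2\le\kappa\,\rho(r)/r^2\qquad(0<r\le s).\tag{3}$$

**Theorem 4.** *If $U=-U$ and $W\ge\tau$, then*
$$\rho\Big(\frac{\tau}{8W}\Big)\le\varepsilon_{\rm feas}\le55\kappa\,\rho\Big(\frac{3\tau}{W}\Big).$$
*By* (3), *$\varepsilon_{\rm feas}=\Theta(\rho(\tau/W))$ with absolute constants.*

Ratchets show that a handover between arbitrary feasible plans can need headroom of order $\tau/W$. When only feasibility matters, however, the algorithm is free to choose among the feasible plans. A fixed point argument supplies one from which every other feasible plan can be reached with little headroom.

For the Euclidean norm, $\rho(h)=\sqrt{1+h^2}-1$. Theorems 1–4 therefore give the characterization in the title.

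**Corollary 1.** *Let $N\ge3$, let $\tau$ exceed a constant depending on $U$, and let $W\ge\tau$. If $U$ is a centered ellipsoid, then $\varepsilon_{\rm comp}=\Theta(\tau^2/W^2)$. Otherwise $\varepsilon_{\rm comp}=\Theta(\tau/W)$, with constants depending on $U$.*

The feasibility column of the table follows because $\rho(h)=\Theta(h^{\min(p,2)})$ for $\ell_p^N$ with $p<\infty$ and $h\le1$ [14], while $\rho(h)=h$ for $\ell_\infty^N$.

## VI. A Case Study: Economic Dispatch

The exact threshold for boxes already appears with two generators. Give each the range $[0,\tau]$ and ramp limit $1$, and let demand alternate between $\tau+1$ and $\tau-1$. Following demand uses the whole nominal ramp of both units. Hence load can be transferred between them only through headroom, at rate $\varepsilon$ per round.

Suppose that in one round the first unit is the more expensive, so the cheapest dispatch gives it as little load as possible. Then, $W$ rounds later, the second unit may or may not be derated, which would require a transfer of $\tau-1$ to the first. An operator who takes the cheapest dispatch survives the derating only if $\varepsilon W\ge\tau-1$.

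For five-minute rounds, a twenty-minute crossing time and a one-hour forecast, this is a headroom of $25\%$. By Theorem 1, the same headroom suffices to match the offline cost for any number of generators with that crossing time and any convex costs.

## VII. Conclusion

The amount of ramping capacity that substitutes for foresight depends on both the goal and the shape of the ramp set. Matching the offline cost always takes headroom of order $\tau/W$. Feasibility takes the modulus of smoothness at $\tau/W$. In dimension at least three, a finite competitive ratio is asymptotically cheaper than matching the offline cost only for centered ellipsoids.

Three questions remain open. We have not classified $\varepsilon_{\rm comp}$ in the plane, where James's theorem fails. Theorem 4 assumes a symmetric ramp set. Finally, algorithms (1) and (2) solve only convex programs, but the algorithm behind Theorem 4 needs a fixed point, and we do not claim that it is efficient.

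## VIII. Appendix

Throughout, $|\cdot|$ applied to a vector is the Euclidean norm.

### A. Tools for the lower bounds

A *scenario* is a finite sequence of lower semicontinuous convex costs with values in $[0,\infty]$ and finite offline cost. Infinite values encode hard constraints. All our scenarios have zero costs before round $t_0=\lceil\tau\rceil$, so a $1$-trajectory can be anywhere in $\mathscr X$ at round $t_0$. We call round $t_0+j$ *stage $j$*.

**Lemma 1.** *Consider two scenarios of equal length that agree before stage $W$. If an $\alpha$-competitive algorithm with headroom $\varepsilon$ exists, then there are two $(1+\varepsilon)$-trajectories that agree at stage $0$, each costing at most $\alpha C_{\rm offline}$ in its own scenario. If both offline costs are zero, an algorithm that preserves feasibility yields two such trajectories of zero cost.*

*Proof.* Replace each cost $c$ by its Moreau envelope $c^{(\nu)}(x)=\min_y\{c(y)+\nu|x-y|^2\}$. This is finite, nonnegative, convex and differentiable, and it increases to $c$ as $\nu\to\infty$. The replacement does not increase the offline costs.

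The algorithm's two runs agree at stage $0$, since it has seen the same costs. Choose a sequence $\nu\to\infty$ along which both runs converge. For fixed $\nu_0$, each run with $\nu\ge\nu_0$ satisfies the claimed bound when charged the costs $c_t^{(\nu_0)}$. By continuity, so does its limit. Now let $\nu_0\to\infty$. ∎

**Lemma 2 (ratchet).** *Let $D,\beta>0$, and suppose $\mathscr X$ contains the segments $a_j+[0,D]\,d$ for $j=0,\dots,W$. Suppose that, for $j=1,\dots,W$,*
$$\|\Delta a_j\|=1\qquad\text{and}\qquad\|\Delta a_j+\delta d\|\ge1+\beta\delta\quad\text{for all }\delta\ge0.$$
*Then a finite competitive ratio on $\mathscr X$ requires $\varepsilon\ge\beta D/W$.*

*Proof.* In both scenarios, require the action at stage $j$ to be $a_j+z_jd$ with $z_j\in[0,D]$, and charge $z_0$ at stage $0$. In the second scenario, also require $z_W=D$. The choices $z\equiv0$ and $z\equiv D$ show that the offline costs are $0$ and at most $D$.

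The first trajectory from Lemma 1 has $z_0=0$, and hence so does the second. The second also has $z_W=D$ and $\Delta z_j\le\varepsilon/\beta$ for each $j$. ∎

**Lemma 3 (zigzag).** *Let $m\ge2$ be even, $0<A\le D$ and $A'\ge A$. For $z\in[0,D]^{m+1}$, put*
$$\Phi^\pm(z)=\sum_{i=1}^m\big(D+(-1)^i\Delta z_i\big)+\frac D2\pm\Big(z_m-\frac D2\Big).$$
*Let $M^\pm$ be the minimum of $\Phi^\pm$ subject to $|\Delta z_i|\le A$. Suppose $z^+$ and $z^-$ satisfy $z^+_0=z^-_0$, $|\Delta z^\pm_i|\le A'$ and $\Phi^\pm(z^\pm)\le\alpha M^\pm$, where $\alpha\ge1$. Then*
$$2mD(\alpha-1)\ge D-A-2m(A'-A).\tag{4}$$

*Proof.* The sequence $z_i=A\,(i\bmod2)$ and its translate by $D-A$ give
$$M^++M^-\le2m(D-A)+A\le2mD.$$
Since $z_0^+=z_0^-$,
$$\Phi^+(z^+)+\Phi^-(z^-)=2mD+D+\sum_i\big((-1)^i+1\big)\Delta z_i^++\sum_i\big((-1)^i-1\big)\Delta z_i^-.$$
Each sum is at least $-mA'$. Hence $(\alpha-1)(M^++M^-)\ge D-A-2m(A'-A)$. ∎

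The function $\Phi^\pm$ is a sum of nonnegative affine *charges*, one for each $z_i$. These are $z_0$ for $i=0$, $2(D-z_i)$ for odd $i$, and $2z_i$ for even $0<i<m$. The last charge is $2z_m$ for $\Phi^+$ and $D$ for $\Phi^-$. So the two functions differ only in their last charge.

### B. Proof of Theorem 1

*Upper bound.* The plans in (1) depend only on costs up to $c_{t+W-1}$. Moreover,
$$W\Delta x_t=\sum_{k=t-W+1}^{t-1}\Delta y^k_t+\big(y^t_t-y^{t-W}_{t-1}\big),$$
so $\|\Delta x_t\|\le(W-1+\tau)/W$. By convexity and the optimality of each plan,
$$C_{\rm online}\le\frac1W\sum_k\sum_{t=k}^{k+W-1}c_t(y^k_t)\le\frac1W\sum_k\sum_{t=k}^{k+W-1}c_t(x^\star_t)=C_{\rm offline}.$$

*Lower bound for every $U$.* Since $N\ge2$, the odd continuous function $\|v\|-\|-v\|$ has a zero on the Euclidean sphere. So there is $v$ with $\|v\|=\|-v\|=1$. Take $\mathscr X=[0,\tau]v$, and let $m\in\{W,W+1\}$ be even.

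Write the action at stage $i$ as $z_iv$, and let the two scenarios levy the charges of $\Phi^+$ and $\Phi^-$ with $D=\tau$. Lemmas 1 and 3, with $A=1$, $A'=1+\varepsilon$ and $\alpha=1$, give $\varepsilon\ge(\tau-1)/(2m)$.

*Boxes.* After reflecting and rescaling coordinates, we may assume $\bar X^i=1\le\underline X^i$ for $i=1,2$. Then $\mathscr X=[0,\tau]^2\times\{0\}$ has crossing time $\tau$. Let $a_j$ alternate between $e_1$ and $e_2$, and take $d=e_1+e_2$ and $D=\tau-1$.

We have $\|\Delta a_j\|=1$, and one of the first two coordinates of $\Delta a_j+\delta d$ equals $1+\delta$. So Lemma 2 applies with $\beta=1$. ∎

### C. Proof of Theorem 2

We first show that the handover is never more than $n$ rounds behind schedule.

**Lemma 4.** *Let $(a_j)_{j\ge0}$ and $(b_j)_{j\ge0}$ be sequences in $\mathscr X$ with Euclidean steps of length at most $1$. Put $d_j=b_j-a_j$ and $x_j=a_j+\lambda_jd_j$, with $\lambda_j$ chosen by the rule in* (2). *Then $\phi(j-n)\le\lambda_j\le\phi(j)$ for all $j$.*

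*Proof.* The rule is well defined, because $\lambda_j=\lambda_{j-1}$ gives a step of length at most $1$. Suppose $\lambda_j<\phi(j)$. Let $i<j$ be the last index with $\lambda_i=\phi(i)$, and put $q=j-i$. Since $\lambda_j\ge\phi(j-q)$, it suffices to prove $q\le n$.

Translate $\mathscr X$ to contain the origin. Then $|x_r|,|d_r|\le\tau$, and $F_r=\langle x_r,d_r\rangle$ satisfies $|F_r|\le\tau^2$.

Fix $r\in\{i+1,\dots,j\}$, and let a bar denote the average of the values at $r-1$ and $r$. Since $\lambda_r<\phi(r)$, maximality gives $|\Delta x_r|=1+\varepsilon$, and so $\delta_r:=\Delta\lambda_r>0$. Put
$$\sigma_r=\sqrt{\bar\lambda(1-\bar\lambda)}>0,\qquad g_r=\delta_r/\sigma_r.$$

We have $\Delta x_r-\delta_r\bar d=(1-\bar\lambda)\Delta a_r+\bar\lambda\Delta b_r$. The squared length of the right side is
$$(1-\bar\lambda)|\Delta a_r|^2+\bar\lambda|\Delta b_r|^2-\sigma_r^2|\Delta d_r|^2\le1-\sigma_r^2|\Delta d_r|^2.$$
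The squared length of the left side is at least $1+2\varepsilon-2\delta_r\langle\Delta x_r,\bar d\rangle$. Therefore
$$2\delta_r\langle\Delta x_r,\bar d\rangle\ge2\varepsilon+\sigma_r^2|\Delta d_r|^2.$$
Since $\Delta F_r=\langle\Delta x_r,\bar d\rangle+\langle\bar x,\Delta d_r\rangle$, completing the square gives
$$\sigma_r\Delta F_r\ge\frac{\varepsilon}{g_r}+\frac{\sigma_r^2|\Delta d_r|^2}{2g_r}-\tau\sigma_r|\Delta d_r|\ge\frac\varepsilon{g_r}-\frac{\tau^2g_r}{2}.\tag{5}$$

We now sum over $r$. The sequence $0,\sigma_{i+1},\dots,\sigma_j,0$ is unimodal with maximum at most $1/2$, so its total variation is at most $1$. Summation by parts gives $\sum_r\sigma_r\Delta F_r\le\tau^2$.

The function $(\lambda(1-\lambda))^{-1/2}$ is convex, so its midpoint sums are at most its integral. Hence
$$\sum_rg_r\le\int_{\phi(i)}^{\phi(j)}\frac{d\lambda}{\sqrt{\lambda(1-\lambda)}}\le\min\Big\{\pi,\frac{\pi q}{L}\Big\}.$$
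Combining these bounds with (5) and the Cauchy–Schwarz inequality,
$$\frac{\varepsilon qL}{\pi}\le\frac{\varepsilon q^2}{\sum_rg_r}\le\sum_r\frac{\varepsilon}{g_r}\le\Big(1+\frac\pi2\Big)\tau^2.$$
Since $\pi(1+\pi/2)<9$, we obtain $q\le n$. ∎

*Upper bound.* The assumption on $\varepsilon$ gives $n\le L$. By Lemma 4, $\lambda_{2L}=1$, so each block ends on the plan from which the next one starts. The plan $y^k$ uses only the costs in blocks $k$ and $k+1$. These are visible in the first round of block $k$ because $4L\le W$.

Lemma 4 also shows that the coefficient of each plan in (2) is at most its weight. Since the costs are convex and nonnegative,
$$C_{\rm online}\le\sum_k\sum_tw^k_tc_t(y^k_t)\le\sum_t\Big(\sum_kw^k_t\Big)c_t(x_t^\star).$$
Finally,
$$\sum_kw_t^k=1+\phi(j)-\phi(j-n)\le1+\frac{\pi n}{2L}\le1+\frac{15\tau^2}{\varepsilon L^2}.$$

*Lower bound.* Let $D=\tau/2$, $A=D/2$ and $\mathscr X=[0,D]\times[0,1]\times\{0\}$. This set has crossing time at most $\tau$. Put $h=\lfloor\tau^2/(192\varepsilon W)\rfloor$. The assumptions imply $\varepsilon\le1$ and
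$$A\le\frac{\tau^2}{384\,\varepsilon W}\le h\le\frac W2.$$
Let $f=A/h\le1$, and let $m$ be the least even integer with $mh\ge W$. Then $mh\le2W$.

At stages $j=0,\dots,mh$, require the second coordinate to equal $\sqrt{1-f^2}\,(j\bmod2)$. Let $z_i$ be the first coordinate at stage $ih$, and levy on it the $i$th charge of $\Phi^+$ or $\Phi^-$.

A $1$-trajectory can move the first coordinate by $f$ per round, and hence by $A$ between charges. A $(1+\varepsilon)$-trajectory can move it by at most $\sqrt{f^2+3\varepsilon}\le f+3\varepsilon/(2f)$ per round. So Lemmas 1 and 3 apply with $A'=A+3\varepsilon h^2/D$, and
$$2m(A'-A)\le\frac{12\varepsilon Wh}{D}\le\frac D4.$$
By (4),
$$\alpha-1\ge\frac1{8m}\ge\frac{h}{16W}\ge\frac{\tau^2}{6144\,\varepsilon W^2}.\qquad∎$$

### D. Proof of Theorem 3

We use the following theorem of James [12]; see also [13]. *A real Banach space of dimension at least three, in which every closed subspace of codimension one is the range of a norm-one linear projection, is a Hilbert space.*

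Write $g(v)=\|v\|$, and let $G$ be the set of nonzero points at which $g$ is differentiable. Since $g$ is convex, $G$ has full measure. For $v\in G$ we have $\langle\nabla g(v),v\rangle=g(v)>0$. For $d\ne0$, define the cone
$$S(d)=\{v\in G:\langle\nabla g(v),d\rangle>0\}.$$

**Lemma 5.** *If $N\ge3$ and $0\notin\operatorname{conv}S(d)$ for every $d\ne0$, then $U$ is a centered ellipsoid.*

*Proof. Step 1: $g$ is a norm.* Suppose $v,-v\in G$. No $S(d)$ contains both, so no $d$ has positive inner product with both $\nabla g(v)$ and $\nabla g(-v)$. Hence $\nabla g(-v)=-s\nabla g(v)$ for some $s>0$. Pairing with $-v$ gives $s=g(-v)/g(v)$.

It follows that $\log g(-v)-\log g(v)$ has zero gradient almost everywhere. This function is locally Lipschitz on the connected set $\mathbb R^N\setminus\{0\}$, so it is constant. It is also odd, so it vanishes.

*Step 2: for every $d\ne0$ there is a linear hyperplane $H$ with*
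$$g(v+sd)\ge g(v)\qquad(v\in H,\ s\in\mathbb R).\tag{6}$$
By Fubini's theorem, for almost every $d$ the set $\{v\in G:\langle\nabla g(v),d\rangle=0\}$ is null. Fix such a $d$.

By separation, each of $S(d)$ and $S(-d)$ lies in a closed half-space whose boundary contains $0$. These half-spaces together cover almost all of $\mathbb R^N$, so they are opposite. Write them as $\{\ell\ge0\}$ and $\{\ell\le0\}$, respectively.

Then $\langle\nabla g,d\rangle\ge0$ almost everywhere on $\{\ell>0\}$. Since $g$ is Lipschitz, it is nondecreasing in direction $d$ there. Likewise, it is nonincreasing in direction $d$ on $\{\ell<0\}$.

We must have $\ell(d)>0$. Otherwise a ray $v-sd$, $s\ge0$, starting in $\{\ell>0\}$ would stay there, and $g$ would be bounded on it. So each line parallel to $d$ attains its minimum of $g$ on $H=\ker\ell$, which is (6).

For an arbitrary $d\neq0$, approximate it by such directions and take a convergent subsequence of the hyperplanes. Inequality (6) passes to the limit.

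*Step 3: duality.* By (6), $d\notin H$, and the projection onto $H$ along $d$ has norm one. Its adjoint is a norm-one projection of the dual space onto the annihilator of $d$. Every hyperplane of the dual space is such an annihilator. By James's theorem the dual norm is Euclidean, and hence so is $g$. ∎

Now suppose $U$ is not a centered ellipsoid. By Lemma 5 and rescaling, there are a vector $d$ with $\max\{\|d\|,\|-d\|\}=1$, vectors $v_1,\dots,v_m\in S(d)$ of gauge $1$, and weights $\theta_i>0$ such that
$$\sum_i\theta_i=1,\qquad\sum_i\theta_iv_i=0.$$
Put $\beta=\min_i\langle\nabla g(v_i),d\rangle>0$. By convexity, $\|v_i+\delta d\|\ge1+\beta\delta$ for $\delta\ge0$.

We build a bounded walk from $a_0=0$ with steps among the $v_i$. Let $n_i(j)$ count the uses of $v_i$ in the first $j$ steps. At step $j$, choose $i$ with $\theta_ij-n_i(j-1)>0$. Such an index exists because these numbers sum to $1$.

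By induction, every discrepancy $n_i(j)-\theta_ij$ is less than $1$. The discrepancies sum to zero, so each also exceeds $-m$. Hence
$$a_j=\sum_i\big(n_i(j)-\theta_ij\big)v_i$$
stays in a compact convex set $\Gamma$ that does not depend on $j$.

Let $\tau_0$ be twice the crossing time of $\Gamma$. For $\tau\ge\tau_0$, the set $\mathscr X=\Gamma+[0,\tau/2]\,d$ has crossing time at most $\tau$. Lemma 2 gives $\varepsilon_{\rm comp}\ge\beta\tau/(2W)$. ∎

### E. Proof of Theorem 4

*Lower bound.* Let $h=\tau/(8W)$, and suppose feasibility can be preserved with $\varepsilon<\rho:=\rho(h)$. Take unit vectors $u,y$ attaining $\rho$. Put $r_\pm=\|u\pm hy\|>0$, so that $r_++r_-=2(1+\rho)$, and let
$$P_\pm=(1+\rho)\,\frac{u\pm hy}{r_\pm}.$$
Both points have norm $1+\rho$. The point $u=(r_+P_++r_-P_-)/(r_++r_-)$ lies strictly between them, and
$$\|P_\pm-u\|\le|1+\rho-r_\pm|+h=\tfrac12|r_+-r_-|+h\le2h.$$
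Let $d$ be a unit vector parallel to $P_+-P_-$. By convexity and symmetry, each of $\|u+\delta d\|\le1+\varepsilon$ and $\|-u+\delta d\|\le1+\varepsilon$ forces $|\delta|<2h$.

Take $\mathscr X=[0,1]u+[0,\tau-1]d$. At stages $j=0,\dots,W$, require the action to be $(j\bmod2)u+z_jd$ with $z_j\in[0,\tau-1]$. One scenario also requires $z_W=0$, and the other requires $z_W=\tau-1$. Both have offline cost zero.

The two trajectories from Lemma 1 share $z_0$, and each changes $z$ by less than $2hW=\tau/4$. Thus $\tau-1<\tau/2$, contradicting $\tau\ge2$.

*Upper bound.* Put $L=\lfloor W/2\rfloor$, $h=\tau/L\le3\tau/W\le3$ and $\Lambda=5\kappa\rho(h)/h^2$. Taking $y=u$ in the definition shows $\rho(3)\ge2$, so (3) gives $\Lambda\ge1$.

*Step 1: a smoothness inequality.* Suppose $\|u\|\le1$, $\|p\|_*\le1$ and $\langle p,u\rangle=\|u\|$, where $\|\cdot\|_*$ is the dual norm. We claim that for all $y$,
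$$\|u+y\|\le1+\langle p,y\rangle+\Lambda\big(h^2+\|y\|^2\big).\tag{7}$$
If $\|u\|=1$, then
$$\|u+y\|\le2+2\rho(\|y\|)-\|u-y\|\le1+\langle p,y\rangle+2\rho(\|y\|),$$
and $\rho(r)\le\kappa\rho(h)(1+r^2/h^2)$ by monotonicity and (3). If $u=0$, use $\|y\|\le1-\|y\|+\|y\|^2$ and $\Lambda\ge1$. Any other $u$ lies on the segment from $0$ to $u/\|u\|$, so convexity gives (7).

*Step 2: choosing the plans.* Block $k$ now consists of rounds $(k-1)L+1,\dots,kL$. Let $Y_k$ be the compact convex set of $1$-trajectories up to round $kL$ that incur zero cost. If the algorithm finds some $Y_k$ empty, then $C_{\rm offline}>0$, and it stays put from then on. So assume every $Y_k$ is nonempty.

Consider pairs $(y,p)$, where $y\in Y_k$ and $p=(p_t)$ assigns a point of the dual unit ball to each round of block $k$. Map $(y,p)$ to the set of pairs $(y',p')$ in which $y'$ maximizes $\sum_{t\in\text{block }k}(kL+1-t)\langle p_t,y'_t\rangle$ over $Y_k$, and each $p'_t$ maximizes $\langle p_t',\Delta y_t\rangle$ over the dual unit ball.

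This correspondence has a closed graph and nonempty convex values. Kakutani's fixed point theorem gives $y^k\in Y_k$ and $(p_t)$ with $\langle p_t,\Delta y^k_t\rangle=\|\Delta y^k_t\|$ and
$$\sum_{t\in\text{block }k}(kL+1-t)\,\langle p_t,y_t-y_t^k\rangle\le0\qquad\text{for all }y\in Y_k.\tag{8}$$

*Step 3: the handover.* During block $k$, the algorithm moves from $a=y^k$ to $b=y^{k+1}$. Both are known in the first round of the block, since $2L\le W$. The restriction of $b$ lies in $Y_k$, so (8) applies to it.

Number the rounds of the block $j=1,\dots,L$, and put $d_j=b_j-a_j$. Play $x_j=a_j+\lambda_jd_j$, where $\lambda_0=0$ and $\lambda_j\in[0,1]$ is defined below. Every such point has zero cost.

Write $\mu_j=1-\lambda_{j-1}$ and $f_j=\langle p_j,d_j\rangle/(\Lambda\tau^2)$. If $\mu_j=0$, follow $b$. Otherwise let $\delta_j=\Delta\lambda_j$ be the largest number in $[0,\mu_j]$ with
$$\delta_jf_j+\frac{\delta_j^2}{\mu_j}\le\frac{10}{L^2}.\tag{9}$$
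We have
$$\Delta x_j=(1-\mu_j)\Delta b_j+\mu_j\Big(\Delta a_j+\frac{\delta_j}{\mu_j}d_j\Big).$$
Applying (7) to the last term gives
$$\|\Delta x_j\|\le1+\Lambda h^2+\Lambda\tau^2\Big(\delta_jf_j+\frac{\delta_j^2}{\mu_j}\Big)\le1+11\Lambda h^2=1+55\kappa\rho(h).$$

*Step 4: the handover finishes within the block.* Suppose $\lambda_L<1$. Then $\delta_j<\mu_j$ for every $j$, so (9) holds with equality and $\delta_j>0$.

Reindex the rounds backwards by $i=L+1-j$, so that round $i$ has weight $i$ in (8). In the new indexing, $S_i:=\delta_1+\dots+\delta_i\le\mu_i\le1$. Solving (9) for $f_i$ and substituting in (8) gives
$$\frac{10}{L^2}\sum_{i=1}^L\frac{i}{\delta_i}\le\sum_{i=1}^L\frac{i\,\delta_i}{S_i}.\tag{10}$$

Define $Q$ by $\sum_ii/\delta_i=\frac49L^3Q$. For $1\le r\le L$, the Cauchy–Schwarz inequality gives
$$S_r\cdot\tfrac49L^3Q\ge\Big(\sum_{i\le r}\sqrt i\Big)^2\ge\tfrac49r^3.$$
So $1/S_r\le Q(L/r)^3$, and in particular $Q\ge1$.

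For $i\ge2$ we have $\delta_i/S_i\le\ln(S_i/S_{i-1})$. Using also $L^L/L!\le e^L$, the right side of (10) is
$$\sum_{r=1}^L\sum_{i\ge r}\frac{\delta_i}{S_i}\le\sum_{r=1}^L\Big(1+\ln\frac1{S_r}\Big)\le L(1+\ln Q)+3\ln\frac{L^L}{L!}\le L(4+\ln Q)\le4LQ.$$
The left side of (10) equals $\frac{40}{9}LQ>4LQ$, a contradiction.

Hence $\lambda_L=1$, and block $k+1$ starts on the plan $y^{k+1}$. The first block starts at $y^1_0=x_0$. By induction, the algorithm incurs zero cost with headroom $55\kappa\rho(h)\le55\kappa\rho(3\tau/W)$. ∎
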